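# Sharp Rates for Semi-Decentralized Federated Learning: The Cost of D2D Consensus and Cluster Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two timescale hybrid federated learning (TT-HF), due to Lin et al., combines local SGD, device-to-device (D2D) consensus inside clusters, and periodic aggregation of one sampled device per cluster. It is known to converge at rate $O(1/t)$ when the global loss is strongly convex, with a constant that grows with the number of clusters, the aggregation period and the condition number. We determine the worst-case error of its final model up to universal constants, both for arbitrary smooth local losses and for convex ones. The upper bound has linear speedup in the number of devices and no logarithmic factors. The lower bound holds for every non-increasing step size schedule bounded by the inverse smoothness constant. For Local SGD, which is a special case, the results improve the known strongly convex rate under bounded gradient diversity and close a gap in the convex rate.

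## I. Introduction

Federated learning trains a model on many devices while a server periodically merges their work. Uplink transmissions are expensive, and semi-decentralized architectures replace most of them with short-range D2D exchanges. In TT-HF [1], devices run SGD and average approximately with their neighbors. Every $\tau$ steps, the server hears from one device per cluster.

The main theorem of [1] bounds the expected optimality gap at time $t$ by $\nu/(t+\alpha)$. Let $N$ be the number of clusters, $\mu$ the strong convexity constant and $\kappa$ the condition number. Let $\sigma$, $\delta$ and $\phi$ measure the gradient noise, the gradient diversity and the consensus error. The constant in that theorem satisfies
$$\nu\ge N\kappa^2(\tau-1)(\sigma^2+\delta^2+\phi^2)/\mu .$$
This guarantee shows no benefit from adding devices, and it charges every source of error at order $1/t$.

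We find the true dependence on all of these parameters. With $I$ devices in equal clusters, the coefficient of $1/t$ is of order
$$\frac1\mu\Big(\frac{\sigma^2}{I}+\frac{\phi^2}{N\tau}\Big).$$
We also determine all the remaining terms, which dominate when aggregations are rare.

**Related Work:** The journal version [2] of [1] obtains an $O(1/t)$ rate under a more general diversity condition and with variable periods. Guo et al. [3] treat nonconvex losses. Rodio et al. [4] bound time-averaged errors for convex and nonconvex losses, and identify a variance term caused by broadcasting a sampled aggregate.

The sharpest earlier results concern Local SGD, where each cluster is one device. Suppose there are $K$ aggregations and $T=K\tau$ steps, and put $\Lambda=\delta^2+\sigma^2/\tau$.

- For strongly convex local losses, the drift term is at most $\kappa\Lambda/(\mu K^2)$ up to logarithms, for averaged iterates [5], [6]. The lower bound in [6] assumes a constant step size and measures diversity only at the optimum. Its noise drift term is smaller than the upper bound by a factor $\tau$.
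- For convex losses and constant step sizes, Glasgow et al. [7] settle the noise terms.
- For convex $\beta$-smooth losses and initial distance $R$, Patel et al. [8] prove an upper bound with diversity term $\delta R/\sqrt K$. The diversity term of their lower bound is $\min\{\beta R^2,\delta^2/\beta,(\beta\delta^2R^4)^{1/3}K^{-2/3}\}$. These differ when $\delta\ll\beta R/\sqrt K$.

Bounds under second-order heterogeneity [8], [9] concern a different class of problems.

Several of our tools are borrowed. A Moreau envelope with shrinking parameter serves as a last-iterate potential for centralized SGD in Grimmer and Shen [10] and Condat and Richtárik [11]; the moving comparison points of [12], [13] are closely related. Step sizes that vanish at the horizon appear in [12]–[14], and a constant first phase appears in [15]. Our inexact gradient step is in the spirit of [16]. Bounding dispersion by co-coercivity follows [6], and comparing each cluster with a single SGD run parallels [8]. Piecewise quadratic hard instances appear in [6], [7]. Our last instance is a discrete form of the transport by state-dependent noise studied in [17].

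**Summary of Contributions:** We bound the dispersion of the cluster models together with the total effect it has on the gradient (Sec. III-A). This gives last-iterate bounds for TT-HF (Secs. III-B and III-C). We then prove matching lower bounds over non-increasing step size schedules (Sec. IV). For Local SGD with convex local losses, the upper bound improves the drift term of [6] by a factor $\max\{1,\kappa/K\}$ and removes both the logarithm and the averaging. The lower bound closes the gap in [8] for the final model. It also shows that nonconvex local losses, which [1] permits, can cost a further factor $\kappa$.

## II. System Model and Learning Architecture

### A. Network and Learning Task

The $I$ devices form disjoint clusters $\mathcal S_1,\dots,\mathcal S_N$ of sizes $s_c$. Put $\varrho_c=s_c/I$ and $\varrho^{\max}=\max_c\varrho_c$. Device $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$. The cluster and global losses are
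$$\hat F_c=\frac1{s_c}\sum_{i\in\mathcal S_c}F_i,\qquad F=\sum_c\varrho_c\hat F_c .$$
Let $w^*$ minimize $F$. All devices start from the same model $\hat w^{(0)}$.

**Assumption 1.** $F$ is $\mu$-strongly convex and each $\nabla F_i$ is $\beta$-Lipschitz. For all $c$ and $w$, $\|\nabla\hat F_c(w)-\nabla F(w)\|\le\delta$. Also $F(\hat w^{(0)})-F(w^*)\le\Delta$.

Write $\kappa=\beta/\mu$. Diversity inside a cluster is unrestricted. We treat two classes at once:

- class $p=2$ has no further condition, and is the setting of [1];
- class $p=1$ also requires every $F_i$ to be convex.

### B. The TT-HF Algorithm

Fix $T=K\tau$. The $k$th interval consists of the steps $\mathcal T_k=\{(k-1)\tau,\dots,k\tau-1\}$. Step $t$ has three parts.

1. **Local SGD.** Device $i$ computes $w_i^{(t)}-\eta_t(\nabla F_i(w_i^{(t)})+n_i^{(t)})$, where $n_i^{(t)}$ is the gradient noise.
2. **Consensus.** Each cluster mixes these vectors some number of times with a symmetric stochastic matrix $V_c$. This preserves their average. Let $e_i^{(t+1)}$ be the resulting deviation of device $i$ from that average.
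3. **Aggregation.** If $\tau\mid t+1$, the server samples one device per cluster and combines their models with weights $\varrho_c$. The result $\hat w^{(t+1)}$ replaces every local model.

The models at the end of the step are $w_i^{(t+1)}$. Their cluster and network averages are $\bar w_c^{(t+1)}$ and $\bar w^{(t+1)}$.

**Assumption 2.** Given the past, the $n_i^{(t)}$ are independent across devices, with mean zero and $\mathbb E\|n_i^{(t)}\|^2\le\sigma^2$. The sampled devices are uniform in their clusters, and independent of one another and of all that precedes the aggregation.

**Assumption 3.** For all $t$, $\ \mathbb E\,\frac1I\sum_i\|e_i^{(t+1)}\|^2\le\eta_t^2\phi^2$.

Independence is not listed as a hypothesis in [1]. It holds when the mini-batches and the sampled devices are drawn separately. For non-increasing step sizes, Assumption 3 follows from the consensus condition of [1, Theorem 2], which is enforced by the number of D2D rounds given in [1, Remark 1].

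The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants.

## III. Convergence Analysis of TT-HF

In this section the step sizes are positive, non-increasing and at most $1/(2\beta)$. Clusters drift apart because of both diversity and noise. The two effects combine into
$$\Lambda=\delta^2+\frac{N\sigma^2}{I\tau}.$$

### A. Bounding the Dispersion and Its Dissipation

**Definition 1.** The dispersions across and within clusters are
$$A^{(t)}=\mathbb E\sum_c\varrho_c\|\bar w_c^{(t)}-\bar w^{(t)}\|^2,\qquad (\epsilon^{(t)})^2=\mathbb E\,\frac1I\sum_c\sum_{i\in\mathcal S_c}\|w_i^{(t)}-\bar w_c^{(t)}\|^2 .$$
The *dissipation* is the nonnegative quantity
$$D^{(t)}=\begin{cases}\mathbb E\,\frac1I\sum_i\langle\nabla F_i(w_i^{(t)})-\nabla F_i(\bar w^{(t)}),\,w_i^{(t)}-\bar w^{(t)}\rangle,&p=1,\\[3pt] \mathbb E\sum_c\varrho_c\langle\nabla F(\bar w_c^{(t)})-\nabla F(\bar w^{(t)}),\,\bar w_c^{(t)}-\bar w^{(t)}\rangle,&p=2.\end{cases}$$

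**Proposition 1.** Let Assumptions 1–3 hold. Let $\eta$ be the first step size of $\mathcal T_k$, and put $h=\tau\eta$ and $U=h^2\Lambda+(\beta h)^p\eta^2\phi^2$. Then
$$\max_{t\in\mathcal T_k}A^{(t)}\lesssim U,\qquad \sum_{t\in\mathcal T_k}\eta_tD^{(t)}\lesssim\min\{1,\beta h\}\,U+\beta h\,\eta^2\phi^2 .$$

*Sketch of Proof:* The dissipation measures the error that dispersion causes in the averaged gradient. It is also the rate at which the gradient steps reduce dispersion. Its sum over an interval is therefore bounded by the dispersion created in that interval. See Appendix B.

### B. Behavior of $\hat w^{(t)}$ over One Interval

For $\lambda>0$, define the Moreau envelope
$$\mathcal M_\lambda(x)=\min_z\Big\{F(z)-F(w^*)+\frac{\|z-x\|^2}{2\lambda}\Big\},$$
and let $\mathcal M_0=F-F(w^*)$. Set $\lambda_T=0$ and
$$\lambda_t=\frac{\lambda_{t+1}+\eta_t}{1-\mu\eta_t/2},\qquad L_t=\frac{\beta}{1+\beta\lambda_t},\qquad P_t=\prod_{j=t}^{T-1}\Big(1-\frac{\mu\eta_j}2\Big)=\frac1{1+\mu\lambda_t/2}.$$
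Our potential is $\Phi_k=\mathbb E\,\mathcal M_{\lambda_{k\tau}}(\hat w^{(k\tau)})$. Its last value $\Phi_K$ is the expected error of the final model.

**Theorem 1.** Let Assumptions 1–3 hold, and put $S_k=\frac12L_{k\tau}\varrho^{\max}\eta_{k\tau-1}^2\phi^2$. Then $\Phi_0\le2\Delta P_0$. Moreover, $\Phi_k-\Phi_{k-1}-S_k$ is at most
$$C\sum_{t\in\mathcal T_k}\eta_t\Big[L_{t+1}\Big(D^{(t)}+\frac{\eta_t\sigma^2}I\Big)+(p-1)P_{t+1}\Big(\beta^2(\epsilon^{(t)})^2+\min\{\delta^2,\beta^2A^{(t)}\}\Big)\Big],\tag{1}$$
and it is also at most
$$C\sum_{t\in\mathcal T_k}\eta_t\Big[L_{t+1}\Big(\frac{\eta_tN\sigma^2}I+\kappa^{p-1}\beta(\epsilon^{(t)})^2\Big)+P_{t+1}\delta^2\Big].\tag{2}$$

*Sketch of Proof:* For (1), we follow the network average as an inexact SGD sequence for $F$. For (2), we follow each cluster average separately and use convexity at the aggregation. See Appendix C.

### C. Convergence Rate of $\hat w^{(t)}$

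Define
$$\Psi_p(T)=\frac1\mu\left[\frac{\sigma^2}{IT}+\frac{\varrho^{\max}\phi^2}{\tau T}+\frac{\kappa^p\phi^2}{T^2}+\frac{\tau\Lambda}T\min\Big\{1,\frac{\kappa\tau}T\Big\}+(p-1)\min\Big\{\delta^2,\frac{\kappa^2\tau^2\Lambda}{T^2}\Big\}\right].\tag{3}$$
In order, the terms come from gradient noise, device sampling, consensus error, cluster drift, and the additional drift of nonconvex local losses.

**Theorem 2.** Let Assumptions 1–3 hold, with any cluster sizes and any $\tau\ge1$.

(a) If $\eta_t=\frac{12}{\mu(t+\alpha)}$ with $\alpha\ge24\kappa$, then at every aggregation time $T$,
$$\mathbb E[F(\hat w^{(T)})-F(w^*)]\lesssim\Delta\Big(\frac\alpha{T+\alpha}\Big)^6+(1+\ln\kappa)\,\Psi_p(T+\alpha).$$

(b) If $T=K\tau$ is fixed and $\eta_t=\frac{12(1-t/T)}{\mu\left((t-\lfloor T/2\rfloor)_++24\kappa\right)}$, then
$$\mathbb E[F(\hat w^{(T)})-F(w^*)]\lesssim\Delta e^{-T/(16\kappa)}+\Psi_p(T).$$

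*Sketch of Proof:* We use (1) and Proposition 1 on intervals where $\eta_t$ and $L_{t+1}$ change by a bounded factor, and (2) on the others. See Appendix D.

Part (a) keeps the form of step size used in [1]. Part (b) is optimal, as the next section shows.

**Remark 1.** The drift terms in (3) are $O(\sigma^2/(\mu IT))$ once
$$K\ge\kappa^pN+\kappa^{p/2}\sqrt{IT}\,\delta/\sigma .$$
The same holds for the terms in $\phi$ once $\phi^2\le(\sigma^2/I)\min\{\tau/\varrho^{\max},T/\kappa^p\}$. Under these two conditions, TT-HF has the rate of centralized SGD with $I$ gradients per step. In the leading term, a longer period tolerates a *larger* consensus error, because sampling error enters less often.

## IV. Optimality of the Rate

**Theorem 3.** Let $\kappa\ge8$, $\tau\ge2$, $T=K\tau$ and $p\in\{1,2\}$. Suppose there is an even number $N$ of clusters of common size $s$, with $s$ even unless $\phi=0$. For every schedule
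$$1/\beta\ge\eta_0\ge\dots\ge\eta_{T-1}>0,$$
there is an instance of class $p$ in dimension at most two that satisfies Assumptions 1–3 and
$$\mathbb E[F(\hat w^{(T)})-F(w^*)]\gtrsim\min\{\Delta,\ \Delta e^{-4T/\kappa}+\Psi_p(T)\}.$$

An instance specifies the losses, the initial model, the noise and the consensus rounds. It may depend on the schedule.

*Sketch of Proof:* A schedule that substantially reduces the initial error must use steps of size $\gtrsim1/(\mu T)$ at times when the local models have had time to separate. We construct instances that turn this separation into a push along a direction of curvature $\mu$. The later, smaller steps cannot undo the push. See Appendix E.

**Corollary 1.** In the setting of Theorem 3, let $\mathcal R_p$ be the infimum over those schedules of the worst-case expected error. Then
$$\min\{\Delta,\Delta e^{-4T/\kappa}+\Psi_p(T)\}\lesssim\mathcal R_p\lesssim\min\{\Delta,\Delta e^{-T/(16\kappa)}+\Psi_p(T)\}.$$

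*Proof:* Combine Theorems 2(b) and 3. The bound $\mathcal R_p\lesssim\Delta$ follows from (2) with a constant step size tending to zero. ∎

The same arguments settle Local SGD without strong convexity.

**Corollary 2.** Let all $s_c=1$, let $I$ be even, and let $\tau\ge2$. Consider convex $\beta$-smooth losses with diversity at most $\delta$ and $\|\hat w^{(0)}-w^*\|\le R$, under Assumption 2. The infimum of the worst-case expected error of $\hat w^{(T)}$ over non-increasing schedules in $(0,2/\beta]$ is of order $\min\{\beta R^2,X\}$, where
$$X=\frac{\beta R^2}T+\frac{\sigma R}{\sqrt{IT}}+\min\Big\{R\sqrt{\frac\Lambda K},\ \frac{(\beta\Lambda R^4)^{1/3}}{K^{2/3}}\Big\}.$$
The lower bound also holds for every constant step size.

The proof is in Appendix F. Thus, for the final model, $\delta R/\sqrt K$ replaces the term $\delta^2/\beta$ in the lower bound of [8].

## V. Conclusion

We determined the worst-case error of TT-HF in every parameter of [1], up to universal constants that include the one in the exponential term. The lower bounds are specific to this algorithm with non-increasing step sizes, and do not apply to accelerated or drift-corrected methods. We have not treated the more general diversity condition of [2]. We also do not know whether the factor $1+\ln\kappa$ in Theorem 2(a) is necessary.

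## References

[1] F. P.-C. Lin, S. Hosseinalipour, S. S. Azam, C. G. Brinton, and N. Michelusi, "Federated learning beyond the star: Local D2D model consensus with global cluster sampling," arXiv:2109.03350, 2021.

[2] F. P.-C. Lin, S. Hosseinalipour, S. S. Azam, C. G. Brinton, and N. Michelusi, "Semi-decentralized federated learning with cooperative D2D local model aggregations," *IEEE J. Sel. Areas Commun.*, 2021.

[3] Y. Guo, Y. Sun, R. Hu, and Y. Gong, "Hybrid local SGD for federated learning with heterogeneous communications," *ICLR*, 2022.

[4] A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson, "A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication," arXiv:2511.11560, 2025.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

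[6] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," arXiv:2006.04735, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741, 2021.

[8] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[9] K. K. Patel et al., "Revisiting consensus error: A fine-grained analysis of local SGD under second-order data heterogeneity," 2025.

[10] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048, 2026.

[11] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

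[12] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[13] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," arXiv:2312.08531, 2023.

[14] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," *SIAM J. Optim.*, 2021.

[15] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[16] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, 2014.

[17] M. Büttiker, "Transport as a consequence of state-dependent diffusion," *Z. Phys. B*, 1987.

## Appendix A. Preliminaries and Notation

Normalize $F(w^*)=0$. In Appendices B and C, at a fixed step $t$, write $w_i$, $x_c$ and $x$ for $w_i^{(t)}$, $\bar w_c^{(t)}$ and $\bar w^{(t)}$. Put
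$$g_c=\frac1{s_c}\sum_{i\in\mathcal S_c}\nabla F_i(w_i),\qquad \bar n_c=\frac1{s_c}\sum_{i\in\mathcal S_c}n_i^{(t)},\qquad \epsilon_c^2=\frac1{s_c}\sum_{i\in\mathcal S_c}\|w_i-x_c\|^2 .$$
Let $\mathcal A$, $\mathcal D$ and $\epsilon^2=\sum_c\varrho_c\epsilon_c^2$ be the random variables whose means are $A^{(t)}$, $D^{(t)}$ and $(\epsilon^{(t)})^2$.

Before any aggregation, the next cluster average is $x_c-\eta_t(g_c+\bar n_c)$. Smoothness and independence give
$$\|g_c-\nabla\hat F_c(x_c)\|\le\beta\epsilon_c,\qquad \mathbb E\sum_c\varrho_c\|\bar n_c\|^2\le\frac{N\sigma^2}I,\qquad \mathbb E\Big\|\sum_c\varrho_c\bar n_c\Big\|^2\le\frac{\sigma^2}I.\tag{4}$$
Also $\epsilon^{(t)}=0$ when $\tau\mid t$, and $\epsilon^{(t)}\le\eta_{t-1}\phi$ otherwise.

We will use
$$\frac\mu2P_t\le L_t\le\beta P_t,\qquad P_{t+1}\le2P_t,\qquad L_{t+1}\le\frac{\mu P_t}{1-P_t}.\tag{5}$$
The last bound follows from $1/L_{t+1}\ge\eta_t+\lambda_{t+1}\ge\lambda_t/2$. The others follow directly from the definitions.

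## Appendix B. Proof of Proposition 1

Write $g_c=\nabla F(x)+d_c+f_c$, where
$$d_c=g_c-\nabla\hat F_c(x)\quad(p=1),\qquad d_c=\nabla F(x_c)-\nabla F(x)\quad(p=2).$$
Then $\|f_c\|\le\delta+(p-1)\beta\epsilon_c$.

A convex $\beta$-smooth function $f$ satisfies the co-coercivity inequality
$$\|\nabla f(u)-\nabla f(v)\|^2\le\beta\langle\nabla f(u)-\nabla f(v),u-v\rangle .$$
Apply it to each $F_i$ if $p=1$, and to $F$ if $p=2$. This gives $\sum_c\varrho_c\|d_c\|^2\le\beta\mathcal D$.

The sum $\sum_c\varrho_c\langle d_c,x_c-x\rangle$ equals $\mathcal D$ if $p=2$. If $p=1$, write $x_c-x=(w_i-x)-(w_i-x_c)$. Co-coercivity and Cauchy–Schwarz show that the sum is at least
$$\mathcal D-\epsilon\sqrt{\beta\mathcal D}\ge\tfrac34\mathcal D-\beta\epsilon^2 .$$
Since $\beta\eta_t\le1$, in both cases
$$\sum_c\varrho_c\|x_c-x-\eta_td_c\|^2\le\mathcal A-\frac{\eta_t}2\mathcal D+2(2-p)\eta_t\beta\epsilon^2 .$$

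The dispersion of the new cluster averages is at most their mean squared distance from $x-\eta_t\nabla F(x)$. Separate the zero-mean noise, and use $\|u+v\|^2\le(1+\frac1\tau)\|u\|^2+(1+\tau)\|v\|^2$ with $v=-\eta_tf_c$. Since $\epsilon^{(t)}\le\eta\phi$ on $\mathcal T_k$,
$$\begin{aligned}A^{(t+1)}+\frac{\eta_t}2D^{(t)}&\le\Big(1+\frac1\tau\Big)A^{(t)}+4(2-p)\beta\eta^3\phi^2+4\tau\eta^2\big(\delta^2+(p-1)\beta^2\eta^2\phi^2\big)+\frac{\eta^2N\sigma^2}I\\&\le\Big(1+\frac1\tau\Big)A^{(t)}+\frac{4U}\tau .\end{aligned}$$
This remains true at an aggregation, which sets $A^{(t+1)}=0$.

The interval starts with zero dispersion, so $A^{(t)}\le4eU$ throughout. Summing the recursion then gives $\sum_t\eta_tD^{(t)}\lesssim U$. Finally, smoothness gives $\mathcal D\le\beta(\mathcal A+\epsilon^2)$, so also $\sum_t\eta_tD^{(t)}\lesssim\beta h(U+\eta^2\phi^2)$. ∎

## Appendix C. Proof of Theorem 1

Write $L(\lambda)=\beta/(1+\beta\lambda)$.

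**Lemma 1.** If $\mathbb E\xi=0$, then $\mathbb E\mathcal M_\lambda(y+\xi)\le\mathcal M_\lambda(y)+\frac12L(\lambda)\mathbb E\|\xi\|^2$.

*Proof:* For $\lambda=0$ this is smoothness. Otherwise let $z$ attain $\mathcal M_\lambda(y)$, and use the candidate $z+\theta\xi$ at $y+\xi$, with $\theta=1/(1+\beta\lambda)$. The linear terms have mean zero. The quadratic coefficient is at most $\frac12(\beta\theta^2+(1-\theta)^2/\lambda)=\frac12L(\lambda)$. ∎

Call $G$ an *$\varepsilon$-subgradient at $x$* if it is the slope of an affine function $\ell\le F$ with $F(x)-\ell(x)\le\varepsilon$.

**Lemma 2.** If $G$ is an $\varepsilon$-subgradient at $x$ and $y=x-\eta_t(G+b)$, then
$$\mathcal M_{\lambda_{t+1}}(y)\le\mathcal M_{\lambda_t}(x)+6\eta_tL_{t+1}\varepsilon+\eta_tP_{t+1}\|b\|^2 .$$

*Proof:* Write $\eta=\eta_t$ and $\lambda=\lambda_{t+1}$. The function $Q=F-\ell$ is nonnegative and $\beta$-smooth, so
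$$\|\nabla F(x)-G\|^2=\|\nabla Q(x)\|^2\le2\beta\varepsilon.\tag{6}$$
Hence $Q(y)\le2\varepsilon+\beta\|y-x\|^2$. For any $z$, strong convexity and $Q(\frac{x+z}2)\ge0$ give $Q(z)\ge\frac\mu4\|z-x\|^2-\varepsilon$. We also have
$$F(y)-F(z)=Q(y)-Q(z)+\langle G,y-z\rangle,$$
$$2\eta\langle G+b,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|y-x\|^2 .$$
Since $\eta\le1/(2\beta)$, these combine to give
$$F(y)-F(z)\le3\varepsilon+\frac{1-\mu\eta/2}{2\eta}\|x-z\|^2-\frac{\|y-z\|^2}{2\eta}+\langle b,z-y\rangle.\tag{7}$$

Put $\theta=\eta/(\lambda+\eta)$, and use the candidate $(1-\theta)z+\theta y$ in $\mathcal M_\lambda(y)$. Strong convexity and then (7) yield
$$\begin{aligned}\mathcal M_\lambda(y)&\le F(z)+\theta\big(F(y)-F(z)\big)+\frac{\lambda-\mu\eta\lambda}{2(\lambda+\eta)^2}\|y-z\|^2\\&\le F(z)+\frac{\|x-z\|^2}{2\lambda_t}+3\theta\varepsilon+\theta\langle b,z-y\rangle-\frac{\theta^2(1+\mu\lambda)}{2\eta}\|y-z\|^2 .\end{aligned}$$
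This includes the case $\lambda=0$. Bound the last two terms by Young's inequality and minimize over $z$:
$$\mathcal M_\lambda(y)\le\mathcal M_{\lambda_t}(x)+\frac{3\eta\varepsilon}{\lambda+\eta}+\frac{\eta\|b\|^2}{2(1+\mu\lambda)}.\tag{8}$$

Note that $1/(1+\mu\lambda)\le P_{t+1}$. If $\beta\lambda\ge1$, then $1/\lambda\le2L_{t+1}$, and (8) proves the claim. If $\beta\lambda<1$, apply (8) with $(G,\varepsilon,b)$ replaced by $(\nabla F(x),0,b+G-\nabla F(x))$. The claim then follows from (6) and $\beta\le2L_{t+1}$. ∎

**Initial value.** The candidates $z=\hat w^{(0)}$ and $z=w^*$ give $\Phi_0\le\Delta\min\{1,1/(\mu\lambda_0)\}\le2\Delta P_0$.

**Sampling.** Let $i_c$ be the device sampled from cluster $c$. The aggregate differs from the preceding network average by $\sum_c\varrho_ce_{i_c}^{(k\tau)}$. This vector has conditional mean zero and second moment at most $\varrho^{\max}\eta_{k\tau-1}^2\phi^2$. By Lemma 1, it adds at most $S_k$ to the potential.

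**Bound (1).** For $p=1$, average the tangent planes of the $F_i$ at $w_i$. The result is an affine minorant of $F$ with slope $\sum_c\varrho_cg_c$. Its gap at $x$ is at most $\mathcal D$, because $F_i(x)-F_i(w_i)\le\langle\nabla F_i(x),x-w_i\rangle$. So Lemma 2 applies to the network average with $\varepsilon=\mathcal D$ and $b=0$.

For $p=2$, average the tangent planes of $F$ at the $x_c$. In the same way, $G=\sum_c\varrho_c\nabla F(x_c)$ is a $\mathcal D$-subgradient at $x$. With $H_c=\hat F_c-F$, the remainder is
$$b=\sum_c\varrho_c\big(g_c-\nabla\hat F_c(x_c)\big)+\sum_c\varrho_c\nabla H_c(x_c).$$
Each $\nabla H_c$ is bounded by $\delta$ and is $2\beta$-Lipschitz, and $\sum_c\varrho_c\nabla H_c(x)=0$. Hence
$$\|b\|\le\beta\epsilon+\min\{\delta,2\beta\sqrt{\mathcal A}\}.$$

In both cases, apply Lemma 2, and then apply Lemma 1 conditionally with the noise bound in (4). Summing over $\mathcal T_k$ gives (1).

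**Bound (2).** We apply the lemmas to each $x_c$. For $p=2$, take $G=\nabla F(x_c)$ and $\varepsilon=0$, so that $\|b\|\le\delta+\beta\epsilon_c$. By (5), $P_{t+1}\beta^2\le2\kappa\beta L_{t+1}$.

For $p=1$, convexity and smoothness of the $F_i$ give
$$\hat F_c(z)\ge\hat F_c(x_c)+\langle g_c,z-x_c\rangle-\tfrac\beta2\epsilon_c^2 .$$
Since $H_c$ is $\delta$-Lipschitz, for all $z$
$$F(z)-\langle g_c,z-x_c\rangle+\delta\|z-x_c\|\ge F(x_c)-\tfrac\beta2\epsilon_c^2.\tag{9}$$
Let $z_0$ minimize the left side, and put $b=g_c-\nabla F(z_0)$. Optimality gives $\|b\|\le\delta$ and $\langle b,z_0-x_c\rangle=\delta\|z_0-x_c\|$. The tangent plane of $F$ at $z_0$, evaluated at $x_c$, therefore equals the left side of (9) at $z_0$. Thus $\nabla F(z_0)$ is a $\frac\beta2\epsilon_c^2$-subgradient at $x_c$.

In both cases, Lemmas 1 and 2 bound the increase of $\mathbb E\sum_c\varrho_c\mathcal M_{\lambda_t}(x_c)$ up to the aggregation by (2). This quantity starts at $\Phi_{k-1}$. At the end of the interval it dominates the expected envelope at the network average, because $\mathcal M_\lambda$ is convex. ∎

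## Appendix D. Proof of Theorem 2

Write $\eta_t=12\vartheta_t/(\mu m_t)$, with the following notation.

| | $m_t$ | $\vartheta_t$ | $\bar T$ | $\omega_t$ | $\bar\omega$ |
|---|---|---|---|---|---|
| (a) | $t+\alpha$ | $1$ | $T+\alpha$ | $\min\{\kappa,\bar T/(T-t)\}$ | $1+\ln\kappa$ |
| (b) | $(t-\lfloor T/2\rfloor)_++24\kappa$ | $1-t/T$ | $T$ | $1$ | $1$ |

Put $\bar\eta=1/(\mu\bar T)$ and $r_t=\eta_t/\bar\eta$. Both schedules satisfy $\eta_t\le1/(2\beta)$ and $\eta_{t-1}\le4\eta_t$. In particular $\epsilon^{(t)}\le4\eta_t\phi$.

**(Part I) The weights.** We show that
$$P_{t+1}(r_t+r_t^3)\lesssim1,\qquad L_{t+1}(r_t^2+r_t^3)\lesssim\mu\omega_t.\tag{10}$$
In both cases $P_t\le\exp(-6\sum_{j=t}^{T-1}\vartheta_j/m_j)$.

In (a), this gives $P_t\le(m_t/\bar T)^6$, and hence $1-P_t\ge(T-t)/\bar T$. Since $r_t=12\bar T/m_t$, (10) follows from (5). Also $P_0\le(\alpha/\bar T)^6$.

In (b), $\vartheta_j\ge\frac12-m_j/T$ for $j\ge\lfloor T/2\rfloor$. Therefore $P_t\le e^6(m_t/m_T)^3$ for $t\ge\lfloor T/2\rfloor$, and by monotonicity for all $t$. Moreover $m_T\ge T/2$ and
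$$\sum_{j=t}^{T-1}\frac{\vartheta_j}{m_j}\ge\frac{(T-t)^2}{2Tm_T}.$$
The right side is at most $1$, so $1-P_t\gtrsim(T-t)^2/(Tm_T)$. By (5),
$$L_{t+1}\lesssim\frac{\mu\,m_t^3\,T}{m_T^2(T-t)^2}.$$
Substituting $r_t=12(T-t)/m_t$ proves (10), where we use $r_t\le1+r_t^3$ for the first bound. At least $T/2$ steps have $\eta_t\ge1/(4\beta)$, so $P_0\le e^{-T/(16\kappa)}$.

**(Part II) The total cost.** Define
$$\mathcal E_1(\eta)=\frac{\eta\sigma^2}I+\kappa^{p-1}\beta\eta^2\phi^2+\tau\eta\Lambda\min\{1,\beta\tau\eta\},\qquad \mathcal E_2(\eta)=\frac{p-1}\mu\min\{\delta^2,\beta^2\tau^2\eta^2\Lambda\},$$
$$W_t=\eta_t\big[L_{t+1}\mathcal E_1(\eta_t)+\mu P_{t+1}\mathcal E_2(\eta_t)\big].$$
We have $\mathcal E_1(r\eta)\le(r+r^2)\mathcal E_1(\eta)$ and $\mathcal E_2(r\eta)\le(1+r^2)\mathcal E_2(\eta)$. Also $\mathcal E_1(\bar\eta)+\mathcal E_2(\bar\eta)\le\Psi_p(\bar T)$. By (10),
$$W_t\lesssim\frac{\omega_t}{\bar T}\Psi_p(\bar T),\qquad S_k\lesssim\frac{\varrho^{\max}\phi^2\,\omega_{k\tau-1}}{\mu\bar T^2}.$$
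Since $\int_0^{\bar T}\min\{\kappa,\bar T/v\}\,dv=\bar T(1+\ln\kappa)$, we have $\sum_t\omega_t\le\bar\omega\bar T$ and $\sum_k\omega_{k\tau-1}\le\kappa+\bar\omega\bar T/\tau$. Hence
$$\sum_tW_t+\sum_kS_k\lesssim\bar\omega\,\Psi_p(\bar T).\tag{11}$$

**(Part III) The individual intervals.** Let $u=(k-1)\tau$ and $h=\tau\eta_u$. Call $\mathcal T_k$ *regular* if $\mu h\lesssim1$ and both $\eta_t$ and $L_{t+1}$ vary on it by at most a universal factor.

On a regular interval $\beta h\lesssim\kappa$, so Proposition 1 gives $\sum_t\eta_tD^{(t)}\lesssim h\,\mathcal E_1(\eta_u)$. For $p=2$ it also gives
$$\min\{\delta^2,\beta^2A^{(t)}\}\lesssim\min\{\delta^2,\beta^2h^2\Lambda\}+\beta^2\eta_u^2\phi^2 .$$
Indeed, if $\beta h\le1$ this follows from $A^{(t)}\lesssim U$. If $\beta h>1$, the minimum on the right equals $\delta^2$. Together with $P_{t+1}\le2L_{t+1}/\mu$, these estimates show that (1) is $\lesssim\sum_{t\in\mathcal T_k}W_t$ on every regular interval.

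*Case 1: $k<K$ and $m_u\ge\tau$.* Here $\mu h\le12$. For $u\le t\le u+3\tau/2$ we have $m_t\le3m_u$ and $\vartheta_t\ge\vartheta_u/4$, so $\eta_t\ge\eta_u/12$. Hence $\lambda_{k\tau}\ge\sum_{t\ge k\tau}\eta_t\gtrsim h$. The recursion for $\lambda_t$ gives $\lambda_u\lesssim\lambda_{k\tau}+h\lesssim\lambda_{k\tau}$. The interval is regular.

*Case 2: $k<K$ and $m_u<\tau$.* Here $m_t\le2\tau$ on the interval. In (b), also $t\le\min\{T-\tau,T/2+2\tau\}$, so
$$\vartheta_t\ge\max\{1/K,\ 1/2-2/K\}\ge1/6 .$$
For both schedules, then, $\mu\tau\eta_t\ge1$. It follows that $\min\{1,\beta\tau\eta_t\}=1$ and $P_{t+1}\delta^2\le2L_{t+1}\tau\eta_t\delta^2$. So (2) is $\lesssim\sum_{t\in\mathcal T_k}W_t$.

*Case 3: $k=K$ in (a).* If $\kappa\tau\le\bar T/2$, then $\eta_t\asymp\bar\eta$ on the interval and $\lambda_u\lesssim\tau\bar\eta\le1/\beta$. Thus $L_{t+1}\asymp\beta$, and the interval is regular.

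Otherwise $\beta\tau\eta_t\ge1$, and the terms of (2) containing $L_{t+1}$ are $\lesssim\sum_tW_t$. By (10), the remaining term is $\lesssim\tau\bar\eta\delta^2\lesssim\Psi_p(\bar T)$.

*Case 4: $k=K$ in (b).* Use (2). Its consensus term is $\lesssim\sum_tW_t$. By (10), its noise term is $\lesssim\tau N\sigma^2/(\mu IT^2)\le\Lambda/(\mu K^2)$. For the last term,
$$\sum_{t\in\mathcal T_K}\eta_tP_{t+1}=\frac2\mu(1-P_u)\le\min\{2/\mu,h\}\lesssim\frac1{\mu K^2},$$
because $K\ge4$ implies $m_u\ge T/4$ and hence $h\le48/(\mu K^2)$. Finally, $\Lambda/(\mu K^2)\le\Psi_p(T)$.

Summing Theorem 1 over $k$ and using (11) gives $\Phi_K\lesssim\Delta P_0+\bar\omega\Psi_p(\bar T)$. The bounds on $P_0$ from Part I complete the proof. ∎

## Appendix E. Proof of Theorem 3

A sum of boundedly many nonnegative terms is comparable to its largest term. It therefore suffices to give an instance for each term, truncated at $\Delta$.

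Every instance uses one D2D round per step on complete cluster graphs. Unless stated otherwise, this round averages exactly, there is no noise, and the initial model is $w^*=0$. In Instances 3–5, $\varsigma_c=1$ for half of the clusters and $\varsigma_c=-1$ for the others.

### The schedule

Take $F_i(w)=\frac\mu2w^2$ with initial gap $\Delta$. The final gap is
$$\Delta\prod_t(1-\mu\eta_t)^2\ge\Delta e^{-4\mu\sum_t\eta_t}\ge\Delta e^{-4T/\kappa}.$$
This gives the exponential term. It also proves the theorem if $\mu\sum_t\eta_t<2$, so assume from now on that $\mu\sum_t\eta_t\ge2$.

The *length* of a set of steps is the sum of their step sizes. Let $\mathcal W$ be the shortest final segment of steps with length at least $2/\mu$. For $t\in\mathcal W$,
$$\prod_{j>t}(1-2\mu\eta_j)\ge q:=e^{-8}.\tag{12}$$
Put
$$\eta_*=\frac q{400\mu T},\qquad h_*=\frac{\tau\eta_*}3\asymp\frac1{\mu K}.$$

Call step $t$ *active* if $\eta_t\ge\eta_*$. The active steps form an initial segment, and the other steps have length at most $q/(400\mu)$.

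Let $\theta_t$ be the length of the steps that precede $t$ in its interval. Call an active step *mature* if $(t\bmod\tau)\ge\lfloor\tau/2\rfloor$ or $\theta_t\ge1/(8\mu)$. A mature step satisfies $\theta_t\ge h_*$ and $\tau\nmid t$.

**Lemma 3.** Suppose $x_0=0$ and $x_{t+1}\ge(1-2\mu\eta_t)x_t+\eta_tf_t$. Suppose $f_t\ge0$ always, and $f_t\ge f\ge0$ at mature steps. Then $x_T\ge qf/(2\mu)$.

*Proof:* Let $m$ be the length of the mature steps in $\mathcal W$. By (12), it suffices to show that $m\ge1/(2\mu)$.

Call the other active steps *young*. In any one interval they have length at most $1/(8\mu)+1/\beta\le1/(4\mu)$. Consider a young step $t\in\mathcal W$ outside the first two intervals that meet $\mathcal W$. The step $t-\lfloor\tau/2\rfloor$ lies among the last $\lfloor\tau/2\rfloor$ steps of the preceding interval. It is thus a mature step of $\mathcal W$, and its step size is at least $\eta_t$.

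So the young steps of $\mathcal W$ have length at most $m+1/(2\mu)$. Therefore $2\le2\mu m+\frac12+\frac q{400}$, which gives the claim. ∎

### Instance 1: gradient noise

Take $F_i(w)=\frac\mu2w^2$ with independent $\mathcal N(0,\sigma^2)$ noise. By (12) and Cauchy–Schwarz,
$$\mathbb EF(\hat w^{(T)})\ge\frac{\mu q^2\sigma^2}{2I}\sum_{t\in\mathcal W}\eta_t^2\gtrsim\frac{\sigma^2}{\mu IT}.$$

### Instance 2: consensus and sampling

Suppose $\phi>0$. Give half of the devices in each cluster the sign $\varsigma_i=1$, and the rest $\varsigma_i=-1$. For $\rho\in(0,1)$ and $\chi=\frac\mu2\kappa^{p/2}$, take
$$F_i(x,y)=\frac\mu2x^2+\frac\beta4y^2-\varsigma_i\Big(\chi xy+\frac\phi{2\rho}(x+y)\Big),\qquad V_c=\rho\,\mathrm{Id}+(1-\rho)\frac{\mathbf 1\mathbf 1^\top}s .$$
These losses are $\beta$-smooth, and $\hat F_c=F$. For $p=1$ they are convex, since $\chi^2\le\mu\beta/2$.

The models keep the form $w_i=\bar w+\varsigma_ie$. Let $H=\mathrm{diag}(\mu,\beta/2)$, and let $J$ exchange the two coordinates. One step gives
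$$\bar w^+=(\mathrm{Id}-\eta_tH)\bar w+\eta_t\chi Je,\qquad e^+=\frac{\eta_t\phi}2(1,1)+\rho\big[(\mathrm{Id}-\eta_tH)e+\eta_t\chi J\bar w\big].$$
An aggregation adds $\xi_te^+$ to $\bar w^+$ and resets $e$ to zero. Here $\xi_t$ is the mean of $N$ independent uniform signs.

There are finitely many sampling outcomes, and for each of them the iterates are polynomials in $\rho$. At $\rho=0$ we have $\|e^+\|=\eta_t\phi/\sqrt2<\eta_t\phi$. So Assumption 3 holds on every sample path for small $\rho>0$. By continuity, it suffices to bound the error of this recursion at $\rho=0$.

There, the first coordinate of $\bar w$ satisfies
$$x_{t+1}=(1-\mu\eta_t)x_t+\frac{\chi\phi}2\eta_t\eta_{t-1}\mathbb 1_{\{\tau\nmid t\}}+\frac\phi2\eta_t\xi_t\mathbb 1_{\{\tau\mid t+1\}}.\tag{13}$$
Lemma 3 gives $\mathbb Ex_T\gtrsim\chi\phi\eta_*/\mu$. The error is at least $\frac\mu2\mathbb Ex_T^2$, which is thus $\gtrsim\kappa^p\phi^2/(\mu T^2)$.

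For the sampling term, let $\mathcal W_1$ be the part of $\mathcal W$ in the first interval that it meets.

- Suppose $\mathcal W_1$ has length at most $1/\mu$. The later intervals have total length at least $1/\mu$, and $\mathcal T_{k+1}$ has length at most $\tau\eta_{k\tau-1}$. Hence $\sum_{k:\,k\tau-1\in\mathcal W}\eta_{k\tau-1}\ge1/(\mu\tau)$. This sum has at most $K$ terms. By (12), (13) and Cauchy–Schwarz, $\operatorname{Var}x_T\gtrsim\phi^2/(\mu^2N\tau T)$.
- Otherwise, remove the first step of $\mathcal W_1$. At most $\tau$ steps remain. None of them is a multiple of $\tau$, and their length is at least $7/(8\mu)$. Since $\eta_{t-1}\ge\eta_t$, (13) and Cauchy–Schwarz give $\mathbb Ex_T\gtrsim\chi\phi/(\mu^2\tau)\ge\phi/(\mu\tau)$.

In both cases the error is $\gtrsim\phi^2/(\mu N\tau T)$.

### Instance 3: drift with convex losses

Put $\beta'=\min\{\beta,1/h_*\}\ge8\mu$ and $r=\sqrt{\mu/\beta'}$. Let
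$$F(x,y)=\frac\mu2(x^2+y^2)+\frac{\beta'}8\big[(y-rx)_+^2+(-y-rx)_+^2\big].$$
This function is $\mu$-strongly convex and $(\mu+\beta'/2)$-smooth, with its minimum at the origin. For $x\ge0$,
$$\partial_xF=\mu x-\frac{\beta'r}4(|y|-rx)_+,\qquad \partial_yF=\gamma y\quad\text{for some }\gamma=\gamma(x,y)\in[0,\beta'].$$

We perturb only the $y$-component of the gradient. The cluster models $(x_c,y_c)$ then keep $x_c\ge0$, and
$$x_c^+\ge(1-2\mu\eta_t)x_c+\frac{\eta_t}4\sqrt{\mu\beta'}\,|y_c|.\tag{14}$$
We give two ways to make $|y_c|$ large at a mature step $t$.

*By diversity.* Take $F_i=F-\varsigma_c\delta y$ for $i\in\mathcal S_c$. By symmetry, the $x_c$ coincide and $y_c=\varsigma_cy$. Each interval starts with $y=0$, and $y^+\ge(1-\beta'\eta_t)y+\eta_t\delta\ge0$. Since $\beta'h_*\le1$,
$$|y_c|\ge\frac\delta{\beta'}(1-e^{-\beta'\theta_t})\ge\frac{\delta h_*}2 .$$

*By noise.* Take $F_i=F$, with independent $\mathcal N(0,\sigma^2)$ noise in the $y$-component. Let $Z$ start each interval at zero and follow $Z^+=(1-\beta'\eta_j)Z-\eta_j\bar n_c$.

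We claim that $\mathbb E\varphi(y_c)\ge\mathbb E\varphi(Z)$ for every even, convex, Lipschitz $\varphi$. This holds at the start of the interval, because $\varphi$ is smallest at zero. For the induction step, $\tilde\varphi(v)=\mathbb E\varphi(v-\eta_j\bar n_c)$ is again even, convex and Lipschitz, so it is non-decreasing in $|v|$. Hence
$$\mathbb E\tilde\varphi((1-\gamma\eta_j)y_c)\ge\mathbb E\tilde\varphi((1-\beta'\eta_j)y_c)\ge\mathbb E\tilde\varphi((1-\beta'\eta_j)Z),$$
which proves the claim.

At step $t$, $Z$ is a centered Gaussian. With $j$ ranging over the earlier steps of the interval, its variance is
$$\frac{\sigma^2}s\sum_j\eta_j^2\prod_{j<l<t}(1-\beta'\eta_l)^2\ge\frac{\sigma^2\eta_*}{2s\beta'}\big(1-e^{-2\beta'\theta_t}\big)\gtrsim\frac{\sigma^2h_*^2}{s\tau}.$$
The first inequality uses $\eta_j\ge\eta_*$ and $2\beta'\eta_j\ge1-(1-\beta'\eta_j)^2$, after which the sum telescopes. Therefore $\mathbb E|y_c|\gtrsim h_*\sigma/\sqrt{s\tau}$.

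Since $\Lambda=\delta^2+\sigma^2/(s\tau)$, one of the two choices gives $\mathbb E|y_c|\gtrsim h_*\sqrt\Lambda$ at all mature steps. Average (14) over the clusters and apply Lemma 3. The error is
$$\gtrsim\beta'h_*^2\Lambda\asymp\frac\Lambda{\mu K}\min\Big\{1,\frac\kappa K\Big\}.$$
This completes the proof for $p=1$.

### Instance 4: a barrier created by nonconvex losses

Put $h'=\min\{h_*,1/\beta\}$ and
$$d=\min\Big\{\sqrt{2\Delta/\mu},\ \frac{\beta h'\delta}{96\mu}\Big\},\qquad \psi(v)=\tfrac12\min\{\beta v_+,\delta\}.$$
In one dimension, start at $d$ and take
$$F_i'(w)=\mu w-\varsigma_c\big(\delta/2+\psi(w-d)\big),\qquad i\in\mathcal S_c .$$
Then $F(w)=\frac\mu2w^2$, and Assumption 1 holds. We show that $\hat w^{(T)}\ge d/2$.

Consider an interval that starts exactly at $d$. Let $d+u_\pm$ be the models of the clusters with sign $\pm1$. Then $u_-\le0\le u_+$. Since $\mu d\le\delta/4$, a step takes $u_+$ to at least $(1-\beta\eta_t)u_++\eta_t\delta/4$. Hence
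$$u_+\ge\frac\delta{4\beta}(1-e^{-\beta\theta_t})\ge\frac\delta8\min\{\theta_t,1/\beta\}.$$
So the average $\bar u=(u_++u_-)/2$ satisfies
$$\bar u^+\ge(1-\mu\eta_t)\bar u+\eta_tf_t,\qquad f_t=\frac{\beta\delta}{32}\min\{\theta_t,1/\beta\}-\mu d.\tag{15}$$
We have $f_t\ge-\mu d$, and $f_t<0$ requires $\theta_t<1/\beta$. Such steps have length at most $2/\beta$. Thus the interval ends with $\bar u\ge-2d/\kappa\ge-d/4$.

Now suppose that all its steps are active. Let $\eta$ be its first step size, and let $\Theta\ge h'$ be the length of its other steps. Put $Y=\sum_t\eta_t\min\{\theta_t,1/\beta\}$.

After the first step $\theta_t\ge\eta$, so $Y\ge\eta\Theta\ge\eta h'$. By monotonicity, $\theta_t$ is also at least the length of the steps from the second through $t$. So
$$Y\ge\int_0^\Theta\min\{v,h'\}\,dv\ge\frac{h'\Theta}2 .$$
Together these give $3Y\ge h'(\eta+\Theta)$, and hence $\sum_t\eta_tf_t\ge0$.

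Unrolling (15) multiplies $\eta_tf_t$ by positive weights that increase with $t$. Since $f_t$ is non-decreasing, the weighted sum is also nonnegative. So a fully active interval ends with $\bar u\ge0$.

Each local update is a non-decreasing function of the model. Both conclusions therefore persist when the interval starts above $d$. The global model stays at least $d$ through the fully active intervals, and it is at least $3d/4$ after the next interval.

All later steps are inactive. During them $u_+\ge u_-$ and $\psi$ is non-decreasing, so $\bar w^+\ge(1-\mu\eta_t)\bar w$. Hence $\hat w^{(T)}\ge(1-\frac q{400})\frac{3d}4\ge d/2$. The error is
$$\gtrsim\mu d^2\asymp\min\Big\{\Delta,\ \frac{\delta^2}\mu,\ \frac{\kappa^2\delta^2}{\mu K^2}\Big\}.$$

### Instance 5: drift driven by noise

The only remaining term is
$$\frac1\mu\min\Big\{\delta^2,\frac{\kappa^2\sigma^2}{s\tau K^2}\Big\}.\tag{16}$$
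Earlier instances already cover it in three cases:

- if $\beta h_*>1$, then $K\lesssim\kappa$, and Instance 4 suffices;
- if $\kappa<10^8$, then Instance 3 suffices;
- if $N\kappa^2\mu h_*<10^8$, then $N\kappa^2\lesssim K$, and Instance 1 suffices.

Assume that none of these holds and that $\delta,\sigma>0$. Put
$$a=\min\Big\{\frac\delta\beta,\frac{h_*\sigma}{\sqrt{s\tau}}\Big\},\qquad B=10^{-4}\beta a,\qquad F_i'(w)=\mu w-\varsigma_cB\cos\frac{2\pi w}a\quad(i\in\mathcal S_c).$$
Again $F(w)=\frac\mu2w^2$, and Assumption 1 holds.

*The noise.* The noise depends on the step and on the current model, as Assumption 2 permits. It is zero at inactive steps. At an active step, let $x_c$ be the cluster model and let $y_c=x_c-\eta_t\hat F_c'(x_c)$. Put
$$\varpi_t=\frac1{16}\Big(\frac1\tau+\beta\eta_t\Big)\le\min\Big\{\frac18,\frac{\eta_t}{8h_*}\Big\}.$$

Each device *fires* independently with probability $\varpi_t/s$. A device that fires rounds $y_c$ at random, without bias, to an adjacent point $\hat y$ of the lattice
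$$\{w:\varsigma_c\cos(2\pi w/a)=1\},$$
and has noise $-s(\hat y-y_c)/\eta_t$. The other devices have zero noise.

These noises are conditionally independent and centered. The lattice has spacing $a$, so their variance is at most
$$\frac{\varpi_tsa^2}{4\eta_t^2}\le\frac{s\tau a^2}{96h_*^2}\le\sigma^2 .$$
If exactly one device of a cluster fires, the new cluster model lies on the lattice.

*A moment bound.* Unroll the linear part of the recursion, including the aggregations, up to an active step. The cosine terms contribute at most $B/\mu$ to $|x_c|$.

The noise displacements of the clusters are orthogonal across clusters and steps, with variance at most $\varpi_ja^2$ at step $j$. We use $\sum_j\eta_j\prod_{j<l<t}(1-\mu\eta_l)\le1/\mu$. The earlier intervals are averaged over $N$ clusters, so they contribute variance at most $a^2/(N\mu h_*)$. The current interval contributes at most $a^2(1+\kappa)/16\le\kappa a^2$. Therefore
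$$\mu\,\mathbb E|x_c|\le B+\beta a\sqrt{\frac1{N\kappa^2\mu h_*}+\frac1\kappa}\le3B .$$
It follows that $\mathbb E|y_c-x_c|\le4\eta_tB$, and so
$$\mathbb E\Big|\cos\frac{2\pi y_c}a-\cos\frac{2\pi x_c}a\Big|\le8\pi\cdot10^{-4}\beta\eta_t\le\frac{\varpi_t}4.\tag{17}$$

*The drift.* Let $v_t=\frac1N\sum_c\varsigma_c\,\mathbb E\cos(2\pi x_c/a)$ at step $t$. Then $|v_t|\le1$, and $v_t=0$ at the start of each interval.

At an active step, no device of a given cluster fires with probability at least $1-\varpi_t$. Exactly one fires with probability at least $\varpi_t(1-\varpi_t)$. Two or more fire with probability at most $\varpi_t^2/2$. These events are independent of the past. If $v_t\ge0$ and no aggregation follows, (17) gives
$$v_{t+1}\ge(1-\varpi_t)v_t-\frac{\varpi_t}4+\varpi_t-\frac32\varpi_t^2\ge(1-\varpi_t)v_t+\frac{\varpi_t}2 .$$

By induction, $v_t\ge\frac12(1-e^{-\sum_j\varpi_j})\ge0$ at active steps, where $j$ ranges over the earlier steps of the interval. At a mature step this sum is at least $1/48$, so $v_t\ge1/100$.

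Finally,
$$\mathbb E\bar w^{(t+1)}=(1-\mu\eta_t)\mathbb E\bar w^{(t)}+\eta_tBv_t .$$
By Lemma 3, the active steps contribute at least $qB/(200\mu)$ to $\mathbb E\hat w^{(T)}$. The inactive steps subtract at most $qB/(400\mu)$. The error is thus $\gtrsim B^2/\mu$, which has the order of (16). ∎

## Appendix F. Proof of Corollary 2

**Lower bound.** For a constant step size above $2/\beta$, take $F_i(w)=\frac\beta2w^2$ and start at $R$. The error never falls below $\beta R^2/2$.

Now let the schedule be bounded by $2/\beta$, and let $X'$ be the largest of the three summands of $X$. Apply Theorem 3 with $p=1$, $\phi=0$, smoothness $\beta/2$, and
$$\mu=\frac1{16}\min\{\beta,X'/R^2\},\qquad \Delta=\frac{\mu R^2}2 .$$
The condition number is at least $8$, and strong convexity gives $\|\hat w^{(0)}-w^*\|\le R$. According to which summand $X'$ is, one of
$$\Delta e^{-8\mu T/\beta},\qquad \frac{\sigma^2}{\mu IT},\qquad \min\Big\{\frac\Lambda{\mu K},\frac{\beta\Lambda}{2\mu^2K^2}\Big\}$$
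is $\gtrsim\mu R^2$. Hence the error is $\gtrsim\mu R^2\asymp\min\{\beta R^2,X\}$.

**Upper bound.** For $p=1$ and $s_c=1$, the proofs of Proposition 1, Lemmas 1 and 2, and bounds (1) and (2) remain valid with $\mu=0$. In (2) we simply take $G=\nabla F(x_c)$, since $\epsilon_c=0$. Now $P_t=1$, $S_k=0$ and $\lambda_t=\sum_{j\ge t}\eta_j$.

If $X>\beta R^2$, let the step sizes tend to zero, and use (2) with $\Phi_0\le\beta R^2/2$. Otherwise take
$$\eta_t=\eta\Big(1-\frac tT\Big),\qquad \eta=\frac{R^2}{2TX}\in\Big[\frac1{2\beta T},\frac1{2\beta}\Big].$$
Then $\lambda_t=\eta(T-t)(T-t+1)/(2T)$. So $\Phi_0\le R^2/(\eta T)$ and $L_{t+1}\eta_t^2\le\eta_t^2/\lambda_t\le2\eta/T$.

On every interval but the last, $\eta_t$ and $L_{t+1}$ vary by a bounded factor. By (1) and Proposition 1, these intervals together contribute
$$\lesssim\sum_t\eta_tL_{t+1}\mathcal E_1(\eta_t)\le2\mathcal E_1(\eta),\qquad \mathcal E_1(\eta)=\frac{\eta\sigma^2}I+\tau\eta\Lambda\min\{1,\beta\tau\eta\}.$$
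By (2), the last interval contributes $\lesssim\tau\eta\Lambda/K$. This is $\lesssim\mathcal E_1(\eta)$, because $1/K\le\min\{1,2\beta\tau\eta\}$.

The error is therefore $\lesssim R^2/(\eta T)+\mathcal E_1(\eta)$, which is $\lesssim X$ by the choice of $\eta$. ∎
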